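# A SHORT PROOF OF THE (1 + √3)-APPROXIMATION FOR EUCLIDEAN FAIR k-CENTER CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the fair k-center problem, n points are divided into m groups, at most $k_\ell$ centers may come from group ℓ, and the covering radius is to be minimized. Anonymous (2027) gave two $(1+\sqrt3)$-approximation algorithms for Euclidean instances: a randomized one for every fixed m, and a deterministic one for $m=2$ with runtime $O(kn^2)$. We give short proofs of both results. For fixed m, we streamline the algebraic approach so that one Pfaffian and a counting identity suffice. For $m=2$, we show that no matching algorithm is needed. Greedy selection, analyzed by the pigeonhole principle, attains the ratio $1+\sqrt3$ in time $O(n^2+k^2n)$, which is within the original bound.

## 1 INTRODUCTION

Cluster centers are often used as a summary of a dataset, and a summary should not be dominated by one demographic group. The fair k-center problem (FkC) expresses this by giving each group its own budget of centers. In general metrics the best approximation ratio is 3. Anonymous (2027) lowered it to $1+\sqrt3\approx2.732$ in Euclidean space for any fixed number of groups. This paper simplifies the proof of that result.

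**Related work.** Greedy selection of well-separated points gives a 2-approximation for unconstrained k-center (Gonzalez, 1985; Hochbaum & Shmoys, 1985). Kleindessner et al. (2019) formulated FkC for data summarization. Chen et al. (2016) and Jones et al. (2020) give ratio 3, which is optimal in general metrics unless P = NP (Thejaswi, 2026). In the streaming model, Guo et al. (2026) treat two groups by computing a separated set in each and distinguishing which of these sets exceed their budgets. We use the same case distinction.

The ratio $1+\sqrt3$ originates with Nagarajan et al. (2020), who reduced Euclidean k-supplier to edge cover. Lee et al. (2021) showed that this improvement is lost for k-supplier under a general matroid constraint. For Euclidean FkC, Lin et al. (2026) reached $1+\sqrt3$ in time exponential in k.

The closest work is Anonymous (2027), which has the only earlier polynomial-time algorithms with this ratio that we know of. Both pass through an auxiliary "outsourcing" problem. The randomized algorithm builds a doubled, weighted graph with three types of edges and extends the exact matching algorithm of Mulmuley et al. (1987). The deterministic algorithm repeatedly recomputes a separated set and fixes centers from the group that is under budget. Once one group is covered, it finishes with a maximum matching in a general graph. Our comparisons refer to the main text of that paper, as its appendices were not available to us.

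The contributions are as follows.

- For fixed m, we give a short and complete proof of the randomized result (Thm. 1). The route through matchings is that of Anonymous (2027), and the Pfaffian method is classical (Tutte, 1947; Lovász, 1979; Camerini et al., 1992). We dispense with the auxiliary problem, the doubled graph and the edge weights, and we need no isolation lemma.
- For $m=2$, we give a new, purely greedy proof of the deterministic result (Thm. 2). This is the main simplification. A suitable scanning order replaces the iterative first phase (Lem. 5), and a counting argument replaces maximum matching (Lem. 7).

The proof of Thm. 2 relies on no outside result. The proof of Thm. 1 uses two standard algebraic facts, stated in Section 3.2.

## 2 PRELIMINARIES

Let $S=S_1\,\dot\cup\cdots\dot\cup\,S_m$ be a set of n points in a Euclidean space of any dimension. Write $d(s,C)=\min_{c\in C}d(s,c)$, with $d(s,\varnothing)=\infty$, and $B(C,\lambda)=\{s\in S: d(s,C)\le\lambda\}$. We say that C *covers* X *within* λ if $X\subseteq B(C,\lambda)$.

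A set $C\subseteq S$ is *fair* if $|C\cap S_\ell|\le k_\ell$ for every ℓ. FkC asks for a fair set that covers S within the smallest possible radius $r^*$. Put $k=\sum_\ell k_\ell$ and $\rho=1+\sqrt3$. We may assume $k_\ell\le|S_\ell|$, so that $k\le n$. A distance evaluation counts as one step.

Like Anonymous (2027), we take $r^*$ as given and scale it to 1. The remark after Thm. 2 removes this assumption. Fix a fair set O that covers S within 1, and for each $s\in S$ fix $o(s)\in O$ with $d(s,o(s))\le1$. The set O appears only in the analysis.

**Definition 1.** A set is *λ-independent* if its pairwise distances exceed λ. To *extend* such a set *by scanning* X, go through X in order and add each point whose distance from the current set exceeds λ. When we start from the empty set, the result is denoted $\sigma(X,\lambda)$.

Throughout a scan, the current set is λ-independent and covers all points scanned so far within λ. The following is the usual charging argument for k-center.

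**Lemma 1.** *Let $C\subseteq S$ be 2-independent. Then the centers $o(c)$, $c\in C$, are distinct. The set $O\setminus o(C)$ has at most $k-|C|$ points and covers $S\setminus B(C,2)$ within 1. In particular $|C|\le k$, and if $|C|=k$ then C covers S within 2.*

*Proof.* If $o(s)=o(c)$, then $d(s,c)\le2$. All the claims follow from this and $|O|\le k$. □

## 3 THE RANDOMIZED ALGORITHM FOR FIXED m

We first state the one geometric fact that we need. We then encode the choice of centers as a perfect matching and find that matching algebraically.

### 3.1 THE GEOMETRIC PROPERTY

**Lemma 2** (Nagarajan et al., 2020)**.** *A closed Euclidean unit ball does not contain three points with pairwise distances greater than $\sqrt3$.*

*Proof.* Put the center at the origin. Any $u,v,w$ in the ball satisfy
$$\|u-v\|^2+\|v-w\|^2+\|w-u\|^2=3\big(\|u\|^2+\|v\|^2+\|w\|^2\big)-\|u+v+w\|^2\le9.\qquad\square$$

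Applying this to the balls around O shows that every $\sqrt3$-independent subset of S has at most $2k$ points.

### 3.2 TRANSFORMATION TO A FAIR PERFECT MATCHING

Let $\Gamma=\sigma(S,\sqrt3)$. Let V be Γ, together with one dummy vertex if $|\Gamma|$ is odd, so that $|V|=2h$ with $h\le k$.

Define a multigraph $G=(V,E)$ as follows. For each pair $\{u,v\}\subseteq V$ and each set $T\subseteq S$ of at most two points that covers $\{u,v\}\cap\Gamma$ within 1, add an edge e joining u and v with label $T_e=T$. There are $O(k^2n^2)$ edges. Call a perfect matching M *fair* if $\sum_{e\in M}|T_e\cap S_\ell|\le k_\ell$ for every ℓ.

**Lemma 3.** *G has a fair perfect matching. For any fair perfect matching M, the set $\bigcup_{e\in M}T_e$ is fair and covers S within ρ.*

*Proof.* By Lem. 2, at most two points $u\in\Gamma$ have the same center $o(u)$. Pair the points that share a center, and pair the remaining vertices of V arbitrarily. Label each pair by the set of centers $o(u)$ of its non-dummy members. No point of O occurs in two labels, so this matching is fair.

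For the second claim, the union is fair by definition. It covers Γ within 1, and Γ covers S within $\sqrt3$. □

To find the matching, we use two standard facts.

- The Pfaffian of a skew-symmetric $2h\times2h$ matrix A is $\operatorname{Pf}A=\sum_\pi\operatorname{sgn}(\pi)\prod_{\{u<v\}\in\pi}A_{uv}$. Here π runs over the partitions of the indices into pairs, and $\operatorname{sgn}(\pi)=\pm1$. For integer matrices it is computable in polynomial time (Galbiati & Maffioli, 1994).
- A nonzero integer polynomial of total degree h, evaluated at independent uniform elements of $\{1,\dots,2h\}$, is nonzero with probability at least $1/2$ (the Schwartz–Zippel lemma; Schwartz, 1980).

**Lemma 4.** *For fixed m, a fair perfect matching of G can be found in expected polynomial time.*

*Proof.* Number the vertices, and draw $z_e\in\{1,\dots,2h\}$ independently and uniformly for each edge. For $F\subseteq E$ define
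$$f(F)=\sum_{\substack{M\subseteq F\\ M\text{ a fair perfect matching}}}\operatorname{sgn}(M)\prod_{e\in M}z_e,$$
where $\operatorname{sgn}(M)$ is the sign of the underlying pairing of V.

To compute $f(F)$, take variables $y_1,\dots,y_m$ and the skew-symmetric matrix with
$$A_{uv}=\sum_{e\in F\text{ joining }u,v}z_e\prod_{\ell}y_\ell^{|T_e\cap S_\ell|}\qquad(u<v).$$
Expanding $\operatorname{Pf}A$ gives one term for each perfect matching $M\subseteq F$, and the exponent of $y_\ell$ in that term is $\sum_{e\in M}|T_e\cap S_\ell|$. Hence $f(F)$ is the sum of the coefficients of those monomials $y_1^{a_1}\cdots y_m^{a_m}$ that have $a_\ell\le k_\ell$ for all ℓ. The degree in each variable is at most $2h$, so we can interpolate these coefficients from the $(2h+1)^m$ integer Pfaffians at $y\in\{0,\dots,2h\}^m$.

As a polynomial in the $z_e$, $f(E)$ has degree h. It is nonzero by Lem. 3, since distinct matchings give distinct monomials. Redraw the $z_e$ until $f(E)\ne0$, which takes at most two draws in expectation, and then keep them fixed.

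Each perfect matching in F omits exactly $|F|-h$ edges of F, so
$$\sum_{e\in F}f(F\setminus\{e\})=(|F|-h)\,f(F).$$
Thus, if $f(F)\ne0$ and $|F|>h$, some edge can be deleted with f remaining nonzero, and we find one by trying each edge. Starting from E, we reach a set F with $|F|=h$ and $f(F)\neq0$. Such a set is a fair perfect matching. □

Lems. 3 and 4 together give the first result.

**Theorem 1.** *For every fixed m, Euclidean FkC has a randomized $(1+\sqrt3)$-approximation algorithm that runs in expected polynomial time.*

## 4 A GREEDY DETERMINISTIC ALGORITHM WITH RATIO 1 + √3

Now let $m=2$. We keep the overall plan of Anonymous (2027), which is to cover one whole group first and then deal with the remaining points.

### 4.1 COVERING ONE GROUP

The first step works in any metric. It either solves the instance outright or covers one group using only that group's budget. The idea is to scan $S_2$ in the reverse of the order in which a scan of $S_1$ covers it.

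**Lemma 5.** *In time $O(kn)$ we can find one of the following:*

1. *a fair set that covers S within 2;*
2. *an index ℓ and a 2-independent set $N\subseteq S_\ell$ with $|N|\le k_\ell$ that covers $S_\ell$ within 2.*

*Proof.* Let $\sigma(S_1,2)=\{p_1,\dots,p_a\}$, and put $U_j=S_2\setminus B(\{p_1,\dots,p_j\},2)$. Then $S_2=U_0\supseteq U_1\supseteq\dots\supseteq U_a$. Compute $\sigma(S_2,2)$ by scanning $U_a$ first, then the rest of $U_{a-1}$, and so on. Let $q_1,\dots,q_b$ be the chosen points, in order. If $a\le k_1$ or $b\le k_2$, we have outcome 2. So assume $a>k_1$ and $b>k_2$.

Let $Q=\{q_1,\dots,q_{k_2}\}$ and $q=q_{k_2+1}$. If q were in $U_a$, then Q would be too, and $\{p_1,\dots,p_a\}\cup Q$ would be a 2-independent set of more than k points. This contradicts Lem. 1. Hence $q\in U_{i-1}\setminus U_i$ for some $1\le i\le a$. The scanning order now gives two facts.

- Every point scanned before q lies in $U_{i-1}$. So $T_0=\{p_1,\dots,p_{i-1}\}\cup Q$ is 2-independent.
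- All of $U_i$ was scanned before q, so Q covers $U_i$ within 2. So $T_0\cup\{p_i\}$ covers $S_2$ within 2.

Extend $T_0$ to a 2-independent set T by scanning $S_1$. Then $T\cup\{p_i\}$ covers S within 2, and T has exactly $k_2$ points in $S_2$. If $|T|<k$, then $T\cup\{p_i\}$ is fair and we return it. Otherwise Lem. 1 shows that $|T|=k$ and that T itself covers S within 2. In that case T is fair and we return it.

By Lem. 1, each of the three scans builds a set of at most k points. The scans and the computation of the order therefore take time $O(kn)$. □

### 4.2 COVERING THE REST OF THE POINTS

It remains to handle outcome 2, and by symmetry we take $\ell=2$. We use one consequence of Lem. 2.

**Lemma 6.** *Let u and v be at distance greater than ρ from a set C, with $d(u,v)>\sqrt3$. If x is within distance 1 of both u and v, then $d(x,C)>2$.*

*Proof.* Suppose $d(x,c)\le2$ for some $c\in C$, and let w be the midpoint of the segment from x to c. Since $d(w,c)\le1$, both $d(u,w)$ and $d(v,w)$ exceed $\rho-1=\sqrt3$. But $u,v,w$ all lie in the unit ball around x, contradicting Lem. 2. □

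This plays the role of Lem. 5 of Anonymous (2027), except that we discard balls of radius ρ around C rather than balls of radius 2. The idea of Step 1 below, which first treats the points that $S_2$ cannot serve, comes from their Lem. 6.

> **Algorithm 1.** *Input:* a set $N\subseteq S_2$ as in outcome 2 of Lem. 5.
>
> 1. Extend N to a 2-independent set $C_0$ by scanning $S\setminus B(S_2,1)$. Set $C=C_0$.
> 2. Compute $\Gamma=\sigma(S\setminus B(C,\rho),\sqrt3)$. If $|C|+|\Gamma|>k$, find a point $x\in S$ within distance 1 of two distinct points $u,v\in\Gamma$, add x to C, and repeat Step 2.
> 3. For each $u\in\Gamma$ in turn: if $|C\cap S_1|<k_1$, add u to C; otherwise add a point of $S_2$ within distance 1 of u. Return C.

**Lemma 7.** *Alg. 1 runs in time $O(n^2+k^2n)$ and returns a fair set that covers S within ρ.*

*Proof.* Put $t=k_1-|C_0\cap S_1|$ and $O_0=O\setminus o(C_0)$. A point c added in Step 1 has no point of $S_2$ within distance 1, so c and $o(c)$ both lie in $S_1$. By Lem. 1,
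$$|O_0|\le k-|C_0|\qquad\text{and}\qquad|O_0\cap S_1|\le t.\tag{1}$$
In particular $t\ge0$.

*Step 2 can always be carried out.* Suppose that C is 2-independent, as it is initially, and that $|C|+|\Gamma|>k$. By Lem. 1, at most $k-|C|<|\Gamma|$ points of O suffice to cover Γ within 1. One of them covers two points of Γ, so a suitable x exists. Whichever x is chosen, Lem. 6 gives $d(x,C)>2$. Hence C stays 2-independent. Also $x\in S_1$, because $N\subseteq C$ covers $S_2$ within 2.

*Step 2 adds at most t points.* Suppose it has added t points and recomputed Γ. Let W consist of this Γ together with the t pairs $u,v$ used so far. Once x is added for a pair $u,v$, every point of every later Γ is farther than ρ from x, and hence farther than $\sqrt3$ from u and v. So W is a $\sqrt3$-independent set of $2t+|\Gamma|$ points.

All points of W are farther than ρ from $C_0$, so $O_0$ covers W within 1 by Lem. 1. A center in $O_0\cap S_1$ covers at most two points of W, by Lem. 2. A center in $O_0\cap S_2$ is within distance 2 of $C_0$, so it covers at most one, by Lem. 6. With (1), this gives
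$$2t+|\Gamma|\le|O_0|+|O_0\cap S_1|\le k-|C_0|+t.$$
Therefore $|C|+|\Gamma|=|C_0|+t+|\Gamma|\le k$, and Step 2 stops.

*Step 3 completes the solution.* When Step 3 begins, C is fair and $|C|+|\Gamma|\le k$. The set $C_0$ covers both $S_2$ and $S\setminus B(S_2,1)$ within 2. So each $u\in\Gamma$ lies in $S_1$ and has a point of $S_2$ within distance 1, and both choices in Step 3 are available. The output has at most k points, and Step 3 adds a point of $S_2$ only when C already has $k_1$ points of $S_1$. The output is therefore fair.

Every point of S was either covered within ρ before Step 3, or lies within $\sqrt3$ of Γ. Since Γ is now covered within 1, the output covers S within ρ.

*Runtime.* Computing $B(S_2,1)$ takes time $O(n^2)$. Since $|C|\le k$ and $|\Gamma|\le2k$, the rest of Step 1, Step 3, and each of the at most $k+1$ rounds of Step 2 take time $O(kn)$. □

Lems. 5 and 7, with $k\le n$, give the second result.

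**Theorem 2.** *For $m=2$, Euclidean FkC has a deterministic $(1+\sqrt3)$-approximation algorithm with runtime $O(n^2+k^2n)$, and hence $O(kn^2)$.*

**Remark (unknown radius).** The proofs use only that O is fair and covers S within 1, so both algorithms succeed for every guessed radius $r\ge r^*$. If S is itself fair, then $r^*=0$. Otherwise $r^*$ is one of the positive pairwise distances, and we binary search over these. A guess is rejected unless the algorithm returns, within its time bound, a fair set that covers S within $\rho r$. The search ends at an accepted guess $r\le r^*$. For Thm. 2 this costs an additional factor $O(\log n)$. For Thm. 1 we allow $O(\log n)$ draws per guess, and the search succeeds with high probability.

## 5 CONCLUSION

Both $(1+\sqrt3)$-approximation results for Euclidean FkC rest on one geometric fact about three points in a unit ball. For a fixed number of groups, a Pfaffian completes the proof. For two groups, greedy scans and counting are enough. We do not know whether a similarly simple deterministic algorithm exists for three or more groups.
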